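# Optimal Identification of Limit Surfaces for Planar Sliding Using Friction Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hand that slides a flat object through a friction patch feels two limit surfaces in series. We determine how many strokes it needs to identify the combined surface to relative accuracy $\varepsilon$. We assume isotropic Coulomb friction, arbitrary but fixed pressure distributions, and nominal ellipsoids that are correct within a factor of three. Each stroke measures power with a relative error of at most a small fixed multiple of $\varepsilon$. For deterministic procedures, the worst-case number of strokes is $\Theta(\varepsilon^{-2/3})$ if one surface is known to enclose the other, $\Theta(\varepsilon^{-1})$ if they may cross, and $\Theta(\varepsilon^{-2})$ if the strokes are chosen in advance. For bounded pressures on bounded regions, $O(k)$ strokes per contact predict its wrenches within $O(1/k)$, which is optimal. Away from tangency of the two surfaces, they predict the twist of the object at the same rate. We also show that the limit surface of every contact is within a factor $\sqrt2$ of an explicit ellipsoid, that this factor is sharp, and that only the Boussinesq pressure gives an exact ellipsoid.

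## 1 Introduction

A flat object on a table can be moved by pressing on it from above. Whether it follows the hand, pivots under it, or stays behind depends on the pressure in two contacts, neither of which the robot can see. The robot can, however, make short trial strokes and read its wrist sensor. This raises two questions: how good can a simple friction model be, and how much exploration does a better one cost?

The friction of a planar contact is described by its limit surface (Goyal et al., 1991). It is usually replaced by an ellipsoid built from the largest force and torque (Howe and Cutkosky, 1996). Waltersson and Karayiannidis (2024) showed by examples that this model is less accurate than it looks. We know of no sharp error bound covering all pressure distributions.

For sliding with a friction patch, Ghazaei Ardakani et al. (2019) compared two ellipsoids through a generalized eigenvalue problem. If the surfaces are nested, the hand always sticks or always slips. If they cross, pivoting becomes possible. The authors observed that nominal parameters may be inadequate, and suggested richer models and haptic exploration. Yi and Fazeli (2023) planned slip-free paths with two ellipsoids, absorbing model error in a safety factor.

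Friction has been identified from pushes by fitting weights on a grid of support points, using least squares (Yoshikawa and Kurisu, 1991) or linear programming (Lynch, 1993). Zhou et al. (2016) fitted convex polynomials and assessed their data efficiency experimentally. To our knowledge, the number of measurements needed to guarantee a given accuracy has remained unknown.

Two mathematical results are close. A general convex body in three dimensions is approximated within $\varepsilon$ by $O(1/\varepsilon)$ facets or vertices (Dudley, 1974; Bronshtein and Ivanov, 1975), and adaptive constructions exist (Kamenev, 1992). For the sum of distances to a *given* planar point set, Afshani and Schwiegelshohn (2024) proved that $\varepsilon^{-2/3}$ weighted points are necessary and sufficient, up to logarithmic factors. In our terms, their result compresses a known pressure distribution.

The aim of this article is to find the cost of identification when the pressure is unknown. The main result, Theorem 7, gives matching upper and lower bounds under the measurement model of Section 4:

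| Limit surfaces | Choice of strokes | Worst-case number of strokes |
|---|---|---|
| known to be nested | adaptive | $\Theta(\varepsilon^{-2/3})$ |
| possibly crossing | adaptive | $\Theta(\varepsilon^{-1})$ |
| either case | fixed in advance | $\Theta(\varepsilon^{-2})$ |

Section 3 settles the worst-case accuracy of the ellipsoid, from which identification starts. Section 5 bounds the errors in the predicted wrenches and motion.

## 2 Modelling

We make the following assumptions:

- Sliding is planar and quasi-static, with rigid-body kinematics at both contacts.
- Friction obeys the isotropic Coulomb law, with equal static and kinetic coefficients.
- The pressure distributions do not depend on the twist and stay the same during identification.

### 2.1 Summary of nomenclature

The subscripts $o$ and $h$ refer to the object–table and hand–object contacts. The letter $C$ denotes positive constants, which are absolute unless stated otherwise.

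| Symbol | Meaning |
|---|---|
| $\nu,\ w$ | twist and wrench |
| $\nu_o,\ \nu_h$ | twists of the object and the hand |
| $\mu$ | friction coefficient times pressure, as a measure |
| $D$ | power dissipated in one contact |
| $K$ | convex body bounded by the limit surface |
| $E$ | dissipation of an ellipsoidal model |
| $P$ | power supplied by the hand |
| $S_D(\xi,h)$ | local load near the point $\xi$ at scale $h$ |

### 2.2 Preliminaries

We identify the plane with $\mathbb C$. A motion with linear velocity $v$ and angular velocity $\omega$ gives the point $x$ the speed $|v+i\omega x|=|z-\omega x|$, where $z=iv$. We write twists as $\nu=(z,\omega)\in\mathbb C\times\mathbb R$, so the center of rotation is $z/\omega$. Wrenches are written in the dual coordinates.

A *contact* is a finite positive measure $\mu$ with finite first moment that is not concentrated at one point. Its dissipation
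$$D(\nu)=\int|z-\omega x|\,d\mu(x)\tag{1}$$
is a norm. The limit surface is the boundary of
$$K=\{w:\langle w,\nu\rangle\le D(\nu)\text{ for all }\nu\}.$$
The wrenches that sustain the twist $\nu$ form the subdifferential $\partial D(\nu)=\{w\in K:\langle w,\nu\rangle=D(\nu)\}$. If $\mu$ has a density and $\nu\ne0$, this is the single wrench $\nabla D(\nu)$, which is linear in $\mu$.

An *ellipsoidal model* has the dissipation
$$E(\nu)=F\sqrt{|z-\omega x_0|^2+a^2|\omega|^2},\qquad F,a>0.\tag{2}$$
In a frame at $x_0$, its limit surface has the matrix $F^{-2}\operatorname{diag}(1,1,a^{-2})$.

It is useful to allow complex $\omega$. Let $\mathcal D$ be the class of functions on $\mathbb C^2$ of the form
$$D(z,\omega)=\int|z-\omega x|\,d\mu(x)+b|\omega|,$$
where $b\ge0$ and $\mu\ge0$ is any finite measure with finite first moment. They satisfy $D(\lambda\nu)=|\lambda|D(\nu)$ for complex $\lambda$. Every vector of $\mathbb C^2$ becomes a physical twist after multiplication by a number of modulus one, so every value of $D$ is a value at a physical twist. We put $\|f\|=\max_{|\nu|=1}|f(\nu)|$ and note that $\mu(\mathbb C)=D(1,0)\le\|D\|$.

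The *profile* of $D$ is $M(c)=D(c,1)$. Distant centers of rotation are handled through
$$D^*(z,\omega)=D(\omega,z).$$
Since $|\omega-zx|=|x|\,|z-\omega/x|$, we have $D^*\in\mathcal D$. An atom at the origin exchanges roles with $b$, and a density $p(x)$ becomes $|x|^{-5}p(1/x)$. This operation preserves $\|\cdot\|$.

The Boussinesq distribution is the normal stress at depth $a$ below a unit point load on an elastic half-space:
$$B_a(x)=\frac{3a^3}{2\pi\,(|x|^2+a^2)^{5/2}}.$$
The next identity is known from conformally invariant integral equations (see Li, 2004).

**Proposition 1.** *The function $B_a$ is a probability density, and*
$$\int|z-\omega x|\,B_a(x)\,dx=\sqrt{|z|^2+a^2|\omega|^2}.$$

*Proof.* Scale to $a=1$. Polar coordinates give $\int B_1=1$. Let $\eta$ be uniform on the unit sphere of $\mathbb C^2$. By unitary invariance, the mean of $|\eta_1z+\eta_2\omega|$ is proportional to $|\nu|$. The variable $x=-\eta_2/\eta_1$ has density $\pi^{-1}(1+|x|^2)^{-2}$, and $|\eta_1|=(1+|x|^2)^{-1/2}$. The same mean is therefore proportional to the integral in the statement. Setting $\omega=0$ fixes the constant. ∎

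Define the *local load*
$$S_D(\xi,h)=h\int\Big(1+\frac{|x-\xi|^2}{h^2}\Big)^{-3/2}d\mu(x).$$
Since $\mu\ge0$,
$$S_D(\xi,\theta h)\le\theta\,S_D(\xi,h)\qquad(0<\theta\le1).\tag{3}$$

**Proposition 2.** *For $D,D'\in\mathcal D$ with profiles $M,M'$,*
$$|S_D(\xi,h)-S_{D'}(\xi,h)|\le 8(1+|\xi|+h)\,\|D-D'\|,\tag{4}$$
$$|S_D(\xi,h)-S_{D'}(\xi,h)|\le 8h\,\operatorname{Lip}(M-M').\tag{5}$$

*Proof.* Put $s=h^2$. Proposition 1 and Fubini's theorem give
$$\int\sqrt{|x-\xi|^2+s}\;d\mu(x)+b=\int M(\xi+y)\,B_{\sqrt s}(y)\,dy.$$
Applying $-4s^2\partial_s^2$ to both sides yields
$$S_D(\xi,h)=\int M(\xi+y)\,(-3+30t-35t^2)\,B_h(y)\,dy,\qquad t=\frac{h^2}{|y|^2+h^2}.$$
The polynomial has absolute value at most $8$ on $[0,1]$. Moreover, $|M-M'|(c)\le(1+|c|)\|D-D'\|$ and $\int|y|B_h(y)\,dy=h$. This proves (4).

The differentiated kernel has integral zero, because $\int B_h=1$ for every $h$. We may thus subtract $(M-M')(\xi)$ inside the integral, which proves (5). ∎

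### 2.3 Force and velocity relations

Express both contacts in one frame. Force balance requires a common wrench
$$w\in\partial D_o(\nu_o)\cap\partial D_h(\nu_h-\nu_o).\tag{6}$$
The mode is sticking if $\nu_o=\nu_h$, slipping if $\nu_o=0$, and pivoting otherwise. For two ellipsoids, (6) is the model of Ghazaei Ardakani et al. (2019). We record its standard variational form.

**Proposition 3.** *The solutions $\nu_o$ of (6) are the minimizers of*
$$G(\nu)=D_o(\nu)+D_h(\nu_h-\nu).$$
*The power $P(\nu_h)=\langle w,\nu_h\rangle$ equals $\min G$ and is the support function of $K_o\cap K_h$.*

*Proof.* Relation (6) says that $0\in\partial G(\nu_o)$. It gives $w\in K_o\cap K_h$ and $\langle w,\nu_h\rangle=G(\nu_o)$. Any other $w'\in K_o\cap K_h$ satisfies $\langle w',\nu_h\rangle\le G(\nu_o)$. ∎

We call the boundary of $K_o\cap K_h$ the *combined limit surface*. Identifying it means identifying $P$.

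## 3 Ellipsoidal approximation

The *customary ellipsoid* takes $F=\mu(\mathbb C)$, places $x_0$ at the centroid of $\mu$, and sets $Fa=\int|x-x_0|\,d\mu$. It can be read from the wrenches of three sliding motions: two translations and a spin about $x_0$.

**Proposition 4.** *The customary ellipsoid satisfies $E/\sqrt5\le D\le\sqrt2\,E$. A single contact can come arbitrarily close to both bounds.*

*Proof.* Take $F=1$ and $x_0=0$. Jensen's inequality and the triangle inequality give
$$\max(|c|,\,a-|c|)\le M(c)\le|c|+a.$$
Dividing by $\sqrt{|c|^2+a^2}$ proves the bounds.

Now put mass $1-t$ at $1$ and mass $t$ at $-(1-t)/t$. As $t\to0$, we have $a\to2$ and $M(c)\to|c-1|+1$. The ratio $D/E$ tends to $1/\sqrt5$ at $c=1$ and to $\sqrt2$ at $c=-2$. ∎

The ratio $D/E$ can thus vary by a factor approaching $\sqrt{10}$. Another choice of the same four parameters reduces this to $\sqrt2$. The proof applies the change of density of Lewis (1978) in $\mathbb C^2$. The theorem of John (1948), applied in $\mathbb R^3$, would give only $\sqrt3$.

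**Theorem 5.** *For every contact there are $x_0$ and $a>0$ such that, with $r(x)=\sqrt{|x-x_0|^2+a^2}$,*
$$\int\frac{x-x_0}{r}\,d\mu=0,\qquad\int\frac{|x-x_0|^2-a^2}{r}\,d\mu=0.\tag{7}$$
*For any such pair and $F=a\int r^{-1}d\mu$, the model (2) satisfies*
$$E\le D\le\sqrt2\,E.$$
*For two equal point supports, no ellipsoid centered at the zero wrench achieves a smaller factor.*

*Proof.* The function $a^{-1/2}\int r\,d\mu$ is at least $a^{-1/2}M(x_0)$ and at least $a^{1/2}\mu(\mathbb C)$. Since $M$ has a positive minimum and tends to infinity, this function attains its minimum over $x_0\in\mathbb C$, $a>0$. Its stationarity conditions are (7).

Shift $x_0$ to zero and write $q=\sqrt{|z|^2+a^2|\omega|^2}$. From (7),
$$\int\frac{|z-\omega x|^2}{r}\,d\mu=\frac Fa\,q^2,\qquad\int r\,d\mu=2aF.$$
Since $|z-\omega x|\le qr/a$, the first identity gives $Fq\le D$. The Cauchy–Schwarz inequality, applied to the two integrals, gives $D^2\le2F^2q^2$.

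For unit masses at $\pm1$, the dissipation equals $2$ at $(1,0)$, $(0,1)$ and $(1,\pm1)$. If a Euclidean norm $N$ satisfies $N\le D\le\beta N$, then
$$8\ge N(1,1)^2+N(1,-1)^2=2N(1,0)^2+2N(0,1)^2\ge16/\beta^2.$$
Hence $\beta\ge\sqrt2$. ∎

**Corollary 1.** *Let $\hat{\mathbf A}$ and $\mathbf B$ be the matrices of the ellipsoids of Theorem 5 for the object and the hand, in a common frame. Let $\lambda_i$ be the roots of $\det(\mathbf B-\lambda\hat{\mathbf A})=0$. Under the exact Coulomb law, every twist sticks if $\lambda_{\max}<1/2$, and every twist slips if $\lambda_{\min}>2$. Neither threshold can be relaxed for these ellipsoids.*

*Proof.* The ratio $E_o^2/E_h^2$ ranges over $[\lambda_{\min},\lambda_{\max}]$, and $D_o^2/D_h^2$ is within a factor $2$ of it. If $D_o<D_h$ on nonzero twists, the triangle inequality makes $\nu_h$ the only minimizer of $G$. The other case is symmetric.

Unit masses at $\pm1$ and at $\pm i$ give the same ellipsoid, but dissipations $2$ and $2\sqrt2$ at $(1,1)$. Scaling one of these two contacts proves sharpness. ∎

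**Theorem 6.** *The limit surface of a contact is an ellipsoid if and only if $d\mu=F\,B_a(x-x_0)\,dx$ for some $F,a,x_0$. In particular, no contact of bounded extent has an ellipsoidal limit surface.*

*Proof.* Sufficiency is Proposition 1. Conversely, suppose $D^2$ is a quadratic form. Since $D(z,0)=\mu(\mathbb C)|z|$, completing the square puts $D$ in the form (2). By (4), $\mu$ has the same local loads as $F B_a(x-x_0)\,dx$. Finally, $S_D(\cdot,h)/(2\pi h^3)$ is the Poisson integral of $\mu$, which converges weakly to $\mu$ as $h\to0$. ∎

## 4 Identification

For each contact, the robot is given a *nominal ellipsoid* of the form (2) with
$$E/3\le D\le3E.\tag{8}$$
By Proposition 4, the customary ellipsoid meets this condition with room for calibration error.

In a *stroke*, the robot chooses $\nu_h\neq0$ and obtains a reading of $P(\nu_h)$. All strokes start from the same relative configuration. A procedure *identifies $P$ to accuracy $\varepsilon$* if it returns a function $\tilde P$ with $|\tilde P-P|\le\varepsilon P$ for all twists. It must do so for all admissible contacts and reading errors.

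**Theorem 7.** *There is an absolute constant $\kappa>0$ with the following property. Suppose (8) holds and the readings have relative error at most $\kappa\varepsilon$. As $\varepsilon\to0$, the smallest worst-case number of strokes with which a deterministic procedure identifies $P$ to accuracy $\varepsilon$ is:*

*(a) $\Theta(\varepsilon^{-2/3})$ if it is known that $K_o\subseteq K_h$, or known that $K_h\subseteq K_o$;*

*(b) $\Theta(\varepsilon^{-1})$ if no such inclusion is known;*

*(c) $\Theta(\varepsilon^{-2})$, in either case, if all strokes must be chosen before any reading is taken.*

*The lower bounds in (a) and (b) remain valid if each stroke returns the exact wrench and the twist of the object.*

The three parts are proved in the next three subsections.

### 4.1 Nested limit surfaces

Here $P$ is the dissipation $D$ of the inner contact. We shift the origin and choose units so that its nominal ellipsoid is $E=|\nu|$.

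The strokes should be dense where the friction load is concentrated, but that load is unknown. Also, a fitted model could be wrong between the measured twists. Proposition 2 resolves both difficulties. A coarse model already bounds the true local loads, and a fit cannot have much larger local loads than its own error permits.

For a square $Q$ of side $\ell$ and center $\xi_Q$, let $\Pi$ denote bicubic interpolation at an equally spaced $4\times4$ grid of *nodes* in $Q$. Put $[f]_Q=\sup_Q|f|+\ell\operatorname{Lip}_Q f$.

**Proposition 8.** *There is an absolute constant $C_1\ge1$ such that, for every function $f$ and every $D\in\mathcal D$,*
$$[\Pi f]_Q\le C_1\max_{\text{nodes}}|f|,\qquad[M-\Pi M]_Q\le C_1S_D(\xi_Q,\ell).$$

*Proof.* Scale to $\ell=1$, $\xi_Q=0$. The first bound holds because the sixteen Lagrange polynomials are fixed.

Let $g_x(c)=|c-x|$. For $|x|\le2$, the quantity $[g_x]_Q$ is bounded. For $|x|>2$, the fourth derivatives of $g_x$ on $Q$ are $O(|x|^{-3})$. Its cubic Taylor polynomial $T$ therefore satisfies $[g_x-T]_Q\le C|x|^{-3}$, and $\Pi T=T$. In both cases,
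$$[g_x-\Pi g_x]_Q\le C(1+|x|^2)^{-3/2}.$$
Integrate with respect to $\mu$. The constant $b$ is interpolated exactly. ∎

Fix a power of two $\theta\le1/(200C_1)$. Given a model $D_0\in\mathcal D$ and $\delta>0$, construct a *test set* $X(D_0,\delta)$ as follows. Tile $[-1,1]^2$ by squares of side $\theta$. Repeatedly split a square of side $\ell$ into four whenever
$$S_{D_0}(\xi_Q,\ell/\theta)>\delta.\tag{9}$$
Collect the vectors $(c,1)$ for all nodes $c$ of the final squares. Repeat with $D_0^*$ and collect the vectors $(1,c)$. Partitions of this kind for a known function go back to Birman and Solomyak (1967); see also DeVore and Ron (2010).

**Proposition 9.** *Let $\|D_0\|\le6$ and $0<\delta\le3$. Then $X=X(D_0,\delta)$ has at most $C\delta^{-2/3}$ elements. If $D,D'\in\mathcal D$ satisfy*
$$\|D-D_0\|\le\delta,\qquad|D-D'|\le\frac{\delta}{16C_1}\ \text{ on }X,$$
*then $\|D-D'\|\le\delta/2$.*

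*Proof.* There are $4\ell^{-2}$ dyadic squares of side $\ell$. Summing over them gives
$$\sum_QS_{D_0}(\xi_Q,\ell/\theta)\le\frac{6\ell}{\theta}\,\sup_x\sum_Q\Big(1+\frac{\theta^2|x-\xi_Q|^2}{\ell^2}\Big)^{-3/2}\le C\ell,$$
because the lattice sum converges and $\theta$ is fixed. Thus at most $\min(4\ell^{-2},C\ell/\delta)$ of these squares are split. Use the first bound for $\ell\ge\delta^{1/3}$ and the second for $\ell<\delta^{1/3}$. Both geometric series sum to $O(\delta^{-2/3})$. Each split adds three squares, which proves the count.

Let $e=\|D-D'\|$. Take a final square $Q$ and put $h=\ell/\theta\le1$. The factor in (4) is at most $28$. Since (9) fails,
$$S_D(\xi_Q,h)\le29\delta,\qquad S_{D'}(\xi_Q,h)\le29\delta+28e.$$
By Proposition 8 and (3), on $Q$ we have
$$\begin{aligned}
|M-M'|&\le|\Pi(M-M')|+|M-\Pi M|+|M'-\Pi M'|\\
&\le\frac\delta{16}+C_1\theta\,(58\delta+28e)\le0.36\,\delta+0.14\,e.
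\end{aligned}$$
The same bound holds for the profiles of $D^*$ and $D'^*$. Every unit vector has the form $\lambda(c,1)$ or $\lambda(1,c)$ with $|c|,|\lambda|\le1$. Hence $e\le0.36\,\delta+0.14\,e$, and so $e\le\delta/2$. ∎

This leads to the following procedure. Its fitting step uses nonnegative weights, as did Lynch (1993).

> **Algorithm 1: Identification of one contact**
>
> Set $\tilde D=0$ and $\delta=3$. While $\delta>\varepsilon/3$:
>
> 1. Construct $X=X(\tilde D,\delta)$ and take a reading for each element.
> 2. Put $\tau=\delta/(48C_1)$ and $\eta(x)=(1,-x)/\sqrt{1+|x|^2}$. Choose $O(\tau^{-2})$ points $x_j$ such that every $\eta(x)$ is within $\tau/11$ of some $\eta(x_j)$.
> 3. By linear programming, find weights $m_j\ge0$, at most $|X|$ of them nonzero, such that $\sum_jm_j|z-\omega x_j|$ is within $2\tau$ of the readings on $X$.
> 4. Replace $\tilde D$ by this sum and halve $\delta$.

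*Proof of the upper bound in Theorem 7(a).* Take $\kappa=1/(768C_1)$. Elements of $X$ have length at most $\sqrt3$, and $\varepsilon<3\delta$ inside the loop. Each reading is therefore in error by at most $3\sqrt3\,\kappa\varepsilon\le\tau$.

Step 2 is possible because the vectors $\eta(x)$ fill a two-dimensional hemisphere. To see that step 3 is feasible, write
$$D(\nu)=\int|\eta_1(x)z+\eta_2(x)\omega|\,\sqrt{1+|x|^2}\,d\mu(x).$$
The weight $\sqrt{1+|x|^2}\,d\mu$ has total mass at most $D(1,0)+D(0,1)\le6$. Replacing each $\eta(x)$ by a nearest $\eta(x_j)$ changes the values on $X$ by at most $6\sqrt3\,\tau/11\le\tau$. This gives feasible weights. By Carathéodory's theorem for cones, the same values on $X$ are obtained with at most $|X|$ nonzero weights.

Any feasible fit is within $3\tau=\delta/(16C_1)$ of $D$ on $X$. Proposition 9 therefore preserves the inequality $\|D-\tilde D\|\le\delta$, which holds initially and implies $\|\tilde D\|\le6$. At termination,
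$$|D-\tilde D|\le\varepsilon|\nu|/3\le\varepsilon D.$$
The bounds on the stroke counts form a geometric series with sum $O(\varepsilon^{-2/3})$. ∎

The output consists of $O(\varepsilon^{-2/3})$ point contacts. It is computed by $O(\log(1/\varepsilon))$ linear programs of size polynomial in $1/\varepsilon$.

The lower bound uses the standard null-space argument for linear measurements (Traub et al., 1988).

*Proof of the lower bound in Theorem 7(a).* Give the outer contact density $10$ on the unit disc. Let $\xi_1,\dots,\xi_n$ be the points of the lattice $5h\mathbb Z^2$ with $|\xi_j|\le1/2$. Given $k\ge1$, choose $h\le1/2$ of order $k^{-1/2}$ such that $n>3k$. For the inner contact, consider the densities
$$1+\sum_jt_j\mathbf 1_{\{|x-\xi_j|\le h\}},\qquad|t_j|\le1/4,$$
on the unit disc. By Proposition 4, all of them satisfy (8) with the customary ellipsoid of the case $t=0$. Only the inner contact slides.

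Run a procedure with $k$ strokes on $t=0$. Requiring the wrenches of these strokes to stay unchanged imposes $3k$ homogeneous linear conditions on $t$. Choose a solution with $\max_j|t_j|=1/4$. The procedure then receives the same readings for $t$ and for $-t$. Call the two dissipations $D_\pm$.

Take $j$ with $|t_j|=1/4$. The small disc at lattice offset $m\ne0$ is at distance at least $4|m|h$ from $\xi_j$. Since $\sum_{m\in\mathbb Z^2\setminus\{0\}}|m|^{-3}<14$,
$$|S_{D_+}-S_{D_-}|(\xi_j,h)\ge\frac{h^3}2\Big[2\pi\big(1-2^{-1/2}\big)-\frac{14\pi}{64}\Big]\ge\frac{h^3}2.$$
Proposition 2 gives
$$\|D_+-D_-\|\ge\frac{h^3}{32},\qquad\operatorname{Lip}(M_+-M_-)\ge\frac{h^2}{16}.\tag{10}$$
One output can be accurate for both contacts only if $h^3\le C\varepsilon$. Thus $k\ge\varepsilon^{-2/3}/C$. ∎

### 4.2 Crossing limit surfaces

The upper bound in Theorem 7(b) uses only convexity and is proved in Appendix A. The lower bound comes from the slipping mode, in which the measured wrench belongs to the hand alone.

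*Proof of the lower bound in Theorem 7(b).* By Proposition 1, we may take $D_h=|\nu|$. Put $\beta=3\varepsilon$. Compare the immovable object $D_o=2|\nu|$ with the objects
$$D_\xi(\nu)=(1-\beta)|\nu|+|z-\omega\xi|,\qquad|\xi|\le1.$$
Each is a Boussinesq contact with one added support point. For small $\varepsilon$, all these contacts satisfy (8) with $E=|\nu|$.

Let $n_\xi$ be the unit vector along $(\xi,1)$, and let $U$ be the unit ball of $\mathbb R^3$. Since $|z-\omega\xi|\ge\operatorname{dist}(\nu,\mathbb Rn_\xi)$,
$$K_\xi\supseteq(1-\beta)U+(U\cap n_\xi^\perp).$$
Consider a stroke with unit twist $u$. If $|\langle u,n_\xi\rangle|\le1-2\beta$, then $u+\beta U\subseteq K_\xi$. The wrench $\nabla D_h(u)=u$ is then interior to $K_\xi$. The hand slips and reads the same wrench as on the immovable object.

Run the procedure on the immovable object. Each stroke can rule out only those $n_\xi$ lying in two spherical caps of total area $8\pi\beta$. The vectors $n_\xi$ fill a cap of area greater than $1$. Hence some $\xi$ survives any $k\le1/(8\pi\beta)$ strokes.

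However, $P(n_\xi)=1$ for the immovable object, while $P(n_\xi)\le1-3\varepsilon$ for $D_\xi$. No output has relative error at most $\varepsilon$ for both. ∎

The object $D_\xi$ does move under the twist $n_\xi$. Thus even deciding whether an object can be moved, given a margin of order $\varepsilon$, takes on the order of $1/\varepsilon$ strokes. The margins in the proof are strict, so the Boussinesq tails may be cut off at a large radius.

### 4.3 Strokes fixed in advance

*Proof of Theorem 7(c).* In the coordinates of Appendix A, $P$ is a norm with $|\nu|/13\le P\le|\nu|$. It is therefore $1$-Lipschitz. Take readings on an $\varepsilon/26$-net of the unit sphere and use the nearest one. The error is at most $\varepsilon/26+\kappa\varepsilon\le\varepsilon P$, and the net has $O(\varepsilon^{-2})$ points.

For the lower bound, keep the outer contact and the nominal ellipsoids used in the lower bound of part (a). Let $|\xi|\le1$ and $r=20\varepsilon\le1$. Form two inner contacts by adding a unit mass to the unit-density disc. In $D_1$ the mass sits at $\xi$. In $D_2$ it is spread uniformly on the circle of radius $r$ about $\xi$. The added dissipation is at most $|z|+2|\omega|\le(\sqrt{10}/\pi)E$, so (8) and the nesting both hold.

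The two dissipations agree on translations. At distance $d=|c-\xi|>0$,
$$0\le M_2(c)-M_1(c)\le\sqrt{d^2+r^2}-d\le\frac{r^2}{2d},\qquad M_1(c)\ge\frac{2\pi}3>2.$$
Hence $M_1(c)$ is an admissible reading for both contacts whenever $d\ge100\varepsilon/\kappa$.

If $k<(\kappa/100\varepsilon)^2$, discs of this radius about the $k$ prescribed centers of rotation do not cover the unit disc. Choose $\xi$ outside them. The readings can then coincide, although
$$M_2(\xi)-M_1(\xi)=20\varepsilon,\qquad M_1(\xi)+M_2(\xi)\le16.$$
No output is accurate for both contacts. ∎

## 5 Properties of the identified model

For general convex functions with bounded curvature, an error $\varepsilon$ in the values allows an error of order $\varepsilon^{1/2}$ in the gradients. Coulomb models do better. Call a contact *regular* if it has a bounded density and bounded support.

**Theorem 10.** *Apply Algorithm 1 to a regular contact with $\varepsilon=k^{-3/2}$, so that it uses $O(k)$ strokes. Then $D-\tilde D$ is Lipschitz with constant $C/k$. Consequently,*
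$$|\tilde w-\nabla D(\nu)|\le C/k\qquad\text{for all }\nu\ne0,\ \tilde w\in\partial\tilde D(\nu).$$
*The constant depends only on bounds for the density and support in the normalized units. No deterministic procedure with $k$ strokes achieves a better worst-case order, even with exact wrenches and densities between $3/4$ and $5/4$ on the unit disc.*

*Proof.* We have $\|D-\tilde D\|\le\varepsilon$. Put $h=\varepsilon^{1/3}$, and let $Q$ be any square of side $h$ with $|\xi_Q|\le2$. The density bound gives $S_D(\xi_Q,h)\le Ch^3$, and (4) gives the same order for $S_{\tilde D}$. Proposition 8 then yields $[M-\tilde M]_Q\le Ch^3$.

Thus $f=M-\tilde M$ is $O(h^3)$ and has Lipschitz constant $O(h^2)$ on the disc $|c|\le2$. Since $D-\tilde D=|\omega|f(z/\omega)$, its local Lipschitz constant is $O(h^2)$ at every nonzero point with $|z|\le|\omega|$.

The density $|x|^{-5}p(1/x)$ of $D^*$ is also bounded, so the same argument covers $|\omega|\le|z|$. This proves the global Lipschitz bound, with $h^2=1/k$. Comparing directional derivatives gives the bound on wrenches.

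For optimality, the second inequality in (10) shows that the wrenches of the two indistinguishable contacts differ by order $1/k$ at some twist. ∎

Each contact can be identified in an arrangement where it is the inner one. The two models can then be used together, also when the limit surfaces cross.

**Theorem 11.** *Let both contacts be regular and identified separately as in Theorem 10. Fix a relative configuration in which their pressure distributions are unchanged, and a twist $\nu_h\neq0$ with*
$$\nabla D_o(\nu_h)\ne\nabla D_h(\nu_h).\tag{11}$$
*Then the true object twist $\nu_o$ is unique. For large $k$, every twist predicted by the two models is within $C/k$ of it, where $C$ depends on the contacts, the configuration and $\nu_h$. If the true wrench is interior to $K_o$ or $K_h$, the prediction is exact for large $k$.*

*Proof.* See Appendix B. ∎

Condition (11) fails only when the two limit surfaces are tangent with common normal $\nu_h$. For the identified models, $G$ is a sum of $O(k)$ Euclidean norms of affine functions. The predicted motion is therefore the solution of a second-order cone program, and no mode has to be selected beforehand.

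## 6 Discussion

The exponent $2/3$ has a simple interpretation. Under uniform pressure, a cell of side $\ell$ carries a load of order $\ell^2$. Rearranging that load changes the dissipation by order $\ell^3$. Accuracy $\varepsilon$ thus calls for $\varepsilon^{-2/3}$ cells. Theorem 7(a) shows that feet, edges and clusters at unknown places cost no more than this, provided the strokes can be adapted to find them. Part (c) shows what they cost otherwise.

Part (b) suggests that a robot should first secure a contact that does not slip, and only then explore. At a marginal load, the twists that move the object can occupy a small cone, and a slipping stroke says almost nothing about where that cone lies.

The results have limitations. A small fingertip may be unable to hold every twist, in which case part (a) requires a wider patch or a fixture. The pressure under a real object can change with the load and placement of the hand, while each identified model describes one distribution. Our error bounds concern instantaneous motion, not whole trajectories. Finally, the constants in Algorithm 1 are large and have not been optimized, and we report no experiments.

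## 7 Conclusion

For two Coulomb contacts with fixed pressures and rough nominal models, we have found the worst-case order of the number of strokes needed for deterministic identification. It is $\varepsilon^{-2/3}$ for nested limit surfaces, $\varepsilon^{-1}$ when they may cross, and $\varepsilon^{-2}$ without adaptation. For regular contacts, the identified models predict wrenches at the optimal rate and, away from tangency, predict the twist of the object at the same rate. The best universal factor for an ellipsoidal model is $\sqrt2$, and the parameters in (7) attain it.

## Appendix A: Proof of the upper bound in Theorem 7(b)

We combine the enclosing-sphere construction of Dudley (1974) with successive halving of the error.

Let $\hat{\mathbf A}$ and $\mathbf B$ be the matrices of the nominal ellipsoids. Their intersection contains the ellipsoid with matrix $\hat{\mathbf A}+\mathbf B$ and lies in $\sqrt2$ times that ellipsoid. By (8), a known linear change of coordinates gives
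$$|\nu|/13\le P(\nu)\le|\nu|.$$
Thus $K=K_o\cap K_h$ lies in the unit ball $U$.

Suppose we know a convex $\tilde P$ with $|\tilde P-P|\le\delta$ on $U$. Initially, $\tilde P=0$ and $\delta=1$. We show how to halve $\delta$ with $O(1/\delta)$ strokes while $\delta>\varepsilon/13$. In this range, readings on $U$ are in error by at most $\kappa\varepsilon\le\delta/12$.

*Estimating one distance.* For $|y|=2$,
$$d(y):=\operatorname{dist}(y,K)=\max_{u\in U}f(u),\qquad f(u)=\langle y,u\rangle-P(u).$$
Define $\tilde f$ in the same way from $\tilde P$. The known convex body
$$\Omega=\{u\in U:\tilde f(u)\ge\max_U\tilde f-2\delta\}$$
contains a maximizer $u^*$ of $f$, and $f\ge d(y)-4\delta$ on $\Omega$. By concavity, $f\ge d(y)-\delta/12$ on the smaller copy $u^*+(\Omega-u^*)/48$.

By John's theorem, there are affine coordinates in which $\Omega$ contains a unit ball and lies in the concentric ball of radius $3$. The smaller copy then contains a ball of radius $1/48$, and hence a point of the lattice with spacing $1/48$. Take readings at all lattice points in $\Omega$. Their number is bounded by an absolute constant, and the largest measured value of $f$ estimates $d(y)$ within $\delta/6$.

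*Recovering the support function.* Do this for all $y$ in an $s$-net $Y$ of the sphere $|y|=2$, where $s^2=\delta/6$. The net has $O(1/\delta)$ points.

Let $u$ be a unit vector. Every $y$ satisfies $\langle y,u\rangle-d(y)\le P(u)$. Conversely, choose $w\in K$ with $\langle w,u\rangle=P(u)$, and $t\ge1$ with $|w+tu|=2$. Some $y\in Y$ equals $w+tu+e$ with $|e|\le s$. Then
$$d(y)\le|tu+e|\le t+\langle e,u\rangle+\frac{s^2}{2}=\langle y,u\rangle-P(u)+\frac\delta{12}.$$
Inserting the estimated distances in $\max_{y\in Y}(\langle y,u\rangle-d(y))$ therefore gives a function $H$ within $\delta/4$ of $P$ on the unit sphere.

Take as the new $\tilde P$ the support function of
$$\{w:\langle w,u\rangle\le H(u)+\delta/4\text{ for all unit }u\}.$$
It is convex and satisfies $P\le\tilde P\le P+\delta/2$ on $U$. Stopping when $\delta\le\varepsilon/13$ gives relative accuracy $\varepsilon$ with $O(1/\varepsilon)$ strokes in total. ∎

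## Appendix B: Proof of Theorem 11

We first show that, for a regular contact and a twist $n\neq0$, there is $\gamma>0$ such that
$$D(n+u)-D(n)-\langle\nabla D(n),u\rangle\ge\gamma\operatorname{dist}(u,\mathbb Rn)^2\qquad(|u|\le1).\tag{12}$$
Write $n=(z_1,\omega_1)$ and $u=(z_2,\omega_2)$. Put $p=z_1-\omega_1x$ and $q=z_2-\omega_2x$, and let $\hat p=p/|p|$, which is defined almost everywhere. The left side of (12) is the integral of
$$|p+q|-\hat p\cdot(p+q)\ge\frac{(\hat p\times q)^2}{2R},$$
where $R$ bounds $|p+q|$ on the support for all $|u|\le1$.

The integral of $(\hat p\times q)^2$ is a nonnegative quadratic form in $u$. Since $\mu$ has a density, it vanishes only if the affine function
$$p\times q=z_1\times z_2-(\omega_2z_1-\omega_1z_2)\times x$$
vanishes identically. This happens exactly when $u\in\mathbb Rn$, which proves (12).

Now let $(\nu_o,w)$ solve (6), and put $\nu_r=\nu_h-\nu_o$. Then
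$$G(\nu_o+u)-G(\nu_o)=R_o(u)+R_h(u),$$
with the nonnegative terms
$$R_o(u)=D_o(\nu_o+u)-D_o(\nu_o)-\langle w,u\rangle,$$
$$R_h(u)=D_h(\nu_r-u)-D_h(\nu_r)+\langle w,u\rangle.$$
Let $\tilde G$ be formed from the identified models. By Theorem 10, $\tilde G-G$ has Lipschitz constant $L=O(1/k)$.

*The wrench is interior to one body.* If $w$ is interior to $K_o$, then $\nu_o=0$ and $R_o(u)\ge\gamma|u|$ for some $\gamma>0$. The case of $K_h$ is symmetric. Once $L<\gamma$, the twist $\nu_o$ is the only minimizer of both $G$ and $\tilde G$.

*The wrench lies on both surfaces.* Write $w=\nabla D_o(n_o)=\nabla D_h(n_h)$. Take $n_o=\nu_o$ and $n_h=\nu_r$ when these are nonzero, and outer normals at $w$ otherwise. If $\nu_o=0$, the triangle inequality gives
$$R_o(u)\ge D_o(n_o+u)-D_o(n_o)-\langle w,u\rangle,$$
and likewise for the hand. So (12) bounds both terms from below in every case.

Both $n_o$ and $n_h$ have positive inner product with $w$, and $\nu_h$ is a nonnegative combination of them. If they were parallel, $\nu_h$ would be a positive multiple of each, contrary to (11). Hence, for some $\gamma>0$,
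$$G(\nu_o+u)-G(\nu_o)\ge\gamma|u|^2\qquad(|u|\le1).$$
This proves uniqueness. For $L<\gamma$, it also gives $\tilde G(\nu_o+u)>\tilde G(\nu_o)$ whenever $L/\gamma<|u|\le1$. Convexity extends this inequality to $|u|>1$. Every minimizer of $\tilde G$ therefore lies within $L/\gamma=O(1/k)$ of $\nu_o$. ∎
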